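# Incenters and a Short Proof of the Intrinsic-Dimension Helly and Core-Set Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $r(\mathcal L)$ be the least radius of a ball meeting every member of a finite family $\mathcal L$ of convex sets of dimension at most $\Delta$. Gao, Langberg and Schulman proved that some $\Delta+2$ members determine $r(\mathcal L)$ within a factor $2$, and that $O(\Delta^4/\varepsilon)$ members determine it within a factor $1+\varepsilon$. We derive both statements from one elementary inequality for the incenter of a simplex. The argument lowers the factor $2$ to $1.92$ and the size of the core set to $\Delta+2+\lceil 1/(2\varepsilon)\rceil$, which is optimal up to an additive constant. A short cutting-plane argument finds such a core set, together with a center, within the original time bounds.

**Keywords** Core set · Helly theorem · Radon point · Incenter · Incomplete data

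## 1 Introduction

A record with $d$ numerical fields, $\Delta$ of them missing, confines the true data point to a $\Delta$-dimensional flat in $\mathbb R^d$. Bounds on the missing values confine it to a convex part of that flat. To summarize a collection $\mathcal L$ of $n$ such records, Gao, Langberg and Schulman [6] proposed the smallest ball that meets all of them.

They showed that its radius $r(\mathcal L)$ is nearly determined by a few records, however large $n$ and $d$ are. Some subfamily $\mathcal L'$ of size $\Delta+2$ satisfies $r(\mathcal L)\le 2r(\mathcal L')$ [6, Theorem 1.1]. Some subfamily of size $O(\Delta^4/\varepsilon)$, called a *core set*, satisfies $r(\mathcal L)\le(1+\varepsilon)r(\mathcal L')$, and it can be computed together with a suitable center [6, Theorems 1.2 and 1.3].

The factor $2$ by itself has a two-paragraph proof in [6], which we do not claim to shorten. The labor lies in passing from $2$ to $1+\varepsilon$. Angle estimates, for lines, then segments, then general sets, show that the set of approximate centers contains no large $(\Delta+1)$-dimensional ball. A simplex of maximum volume then places that set in a thin slab. Helly's theorem in the axis of the slab drives a greedy procedure, which is repeated at increasing accuracies. The fast algorithm for lines needs a further structure theorem.

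None of this structure is needed. Both existence results are cases of the following theorem, whose proof takes about a page.

**Theorem 1.1** (Intrinsic-dimension Helly theorem) *Let $\mathcal L$ be a finite family of convex sets of dimension at most $\Delta$ in a Hilbert space. For every integer $k\ge0$ there is a subfamily $\mathcal L'$ of at most $\Delta+2+k$ sets with $r(\mathcal L)\le\alpha_k\,r(\mathcal L')$, where*
$$\alpha_0=\sqrt{\sinh(\pi)/\pi}<1.92,\qquad \alpha_k=\sqrt{1+1/k}\quad(k\ge1).$$

The proof imitates Radon's proof of Helly's theorem. For each set, choose a good center for all the other sets. If these centers are affinely dependent, their Radon point serves the whole family. Otherwise they span a simplex, and we show that its *incenter* serves the whole family at a small loss.

We also show that $\alpha_k$ cannot be replaced by any number below $\alpha_{k+1}$, so the theorem uses at most one set more than necessary. The algorithmic statement is as follows.

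**Theorem 1.2** ($(1+\varepsilon)$-Core sets) *Let $0<\varepsilon\le1$, and let $\mathcal L$ consist of $n$ convex sets of dimension at most $\Delta$ in $\mathbb R^d$. In deterministic time $O(n^{\Delta+1}d\operatorname{poly}(\Delta/\varepsilon))$ one can find a point $c$ and a subfamily $\mathcal L'$ of at most $\Delta+2+\lceil1/(2\varepsilon)\rceil$ sets such that every member of $\mathcal L$ is within distance $(1+\varepsilon)r(\mathcal L')$ of $c$. For lines and line segments, expected time $O(nd\operatorname{poly}(1/\varepsilon))$ suffices.*

These two theorems contain Theorems 1.1–1.3 of [6]. As in those statements, $c$ need not be an optimal center of $\mathcal L'$. Definition 2.3 of [6] mentions that stronger requirement, but the algorithms there may halt with a different center. Appendix B shows that it cannot be met in general.

### 1.1 Related Work

Core sets of dimension-free size for points ($\Delta=0$) go back to Bădoiu, Har-Peled and Indyk [3]. The sharp radius bound for points follows from an inequality of Henk [8], as shown by Brandenberg and König [5]; see also Kerber and Sharathkumar [9].

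The closest precedent for our method is the work of Bădoiu and Clarkson [2]. They bound the loss from deleting one point by means of a ball inside the simplex spanned by the input points. Multiplying one-step losses is also familiar from the point case [5, 9]. Our simplex is spanned instead by centers of subfamilies, as in Radon's argument [11], and Lemma 3.1 is the ingredient we believe to be new. A different inradius inequality underlies the sharp no-dimension Helly theorem of Adiprasito, Bárány, Mustafa and Terpai [1]. That theorem assumes a fixed bounding ball and has error of order $1/\sqrt k$.

Our algorithm combines known ideas. Confining the center to one input set, so that Helly's theorem applies in dimension $\Delta$, comes from [6]; we use translates of that set. The outer loop is a regularized cutting-plane method in the style of [13], and the linear-time step for lines follows Seidel [12]. Later work on incomplete data treats clustering lines with several balls [7] and clustering axis-parallel flats [10]. We know of no earlier simplification of the general core-set theorem.

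### 1.2 Organization

Section 2 fixes notation. Theorem 1.1 is proved in Sect. 3, and Theorem 1.2 in Sect. 4, with one subroutine given in Appendix A. Neither proof uses the lower bounds of Theorem 3.3 and Appendix B.

## 2 Preliminaries, Definitions, and Notation

Spaces are real, and input sets are nonempty. The dimension of a convex set is that of its affine hull. We write $d(x,\ell)$ for the distance from a point $x$ to a convex set $\ell$. It is a convex, $1$-Lipschitz function of $x$.

**Definition 2.1** For a finite family $\mathcal S$, put $f_{\mathcal S}(x)=\max_{\ell\in\mathcal S}d(x,\ell)$. The *minimum intersection radius* of $\mathcal S$ is $r(\mathcal S)=\inf_x f_{\mathcal S}(x)$.

If $x_1,\dots,x_m$ are affinely dependent, separating the positive and negative coefficients of a dependence gives two disjoint groups of them whose convex hulls meet [11]. A common point of the two hulls is a *Radon point*. It lies in $\operatorname{conv}\{x_a:a\ne i\}$ for every $i$.

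For running times we follow [6]. We take $\Delta\ge1$, real arithmetic has unit cost, and each set is described inside its flat by $\operatorname{poly}(\Delta)$ linear inequalities. Generic convex programming [4] is a subroutine: for a second-order cone program involving $s$ of the sets, a feasible solution within a factor $1+\delta$ of optimal is charged time $d\operatorname{poly}(s\Delta/\delta)$. The dependence on $d$ is linear because $s$ sets span only $O(s\Delta)$ dimensions.

In [6] the solver's error is absolute, and the input is first rescaled using an exactly computed initial subfamily. We likewise need a relative error only in the step that fixes the scale. As in [6], bit complexity is not considered.

## 3 Intrinsic-Dimension Helly Theorem

The *incenter* of a simplex is the center of the ball inscribed in it within its affine hull.

**Lemma 3.1** *Let $m=\Delta+2+j$ with $j\ge1$, and let $x_1,\dots,x_m$ be affinely independent. Suppose that $x_2,\dots,x_m$ are at distance less than $\rho$ from a convex set $\ell$ of dimension at most $\Delta$. Then the incenter of $\operatorname{conv}\{x_1,\dots,x_m\}$ is within distance $\rho\sqrt{1+1/j^2}$ of $\ell$.*

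*Proof* Place the origin at the incenter. Let $h$ be the inradius, $W$ the $(m-1)$-dimensional span of the simplex, and $\nu_i\in W$ the outer unit normal of the facet opposite $x_i$. The $i$th barycentric coordinate vanishes on that facet, so it has the form $t_i(1-\langle\nu_i,x\rangle/h)$ with $t_i>0$. Barycentric coordinates sum to $1$ and reproduce $x$. Comparing constant and linear terms in these two identities gives
$$\sum t_i=1,\qquad \sum t_i\nu_i=0,\qquad hx=-\sum t_i\langle\nu_i,x\rangle\,x_i\quad(x\in W).\tag{1}$$
Put $\gamma_i=\langle\nu_i,\nu_1\rangle$. The inscribed ball touches the first facet at $z=h\nu_1$, whose barycentric coordinates are $w_i=t_i(1-\gamma_i)$. Note that $w_1=0$.

We first show that this facet spreads out in directions orthogonal to $\ell$. Since $\dim W=\Delta+1+j$, some $j$-dimensional subspace $E\subseteq W$ is orthogonal to $\nu_1$ and to all differences of points of $\ell$. Let $P$ be the orthogonal projection onto $E$, so that $|P\nu_i|^2\le1-\gamma_i^2$. Take the inner product of the last identity in (1) with $x$, and sum over an orthonormal basis of $E$:
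$$jh=-\sum t_i\langle P\nu_i,Px_i\rangle\le\sum t_i\sqrt{(1+\gamma_i)(1-\gamma_i)}\;|Px_i|.$$
By (1), $\sum t_i(1+\gamma_i)=1$. Hence Cauchy–Schwarz gives
$$j^2h^2\le\sum w_i|Px_i|^2.\tag{2}$$

This spread forces $z$ closer to $\ell$. For $i\ge2$ choose $y_i\in\ell$ with $|x_i-y_i|<\rho$, and put $y=\sum_{i\ge2}w_iy_i\in\ell$. The vectors $x_i-y_i$ have weighted mean $z-y$, and $P$ annihilates both $z$ and $y_i-y$. So, by (2),
$$\begin{aligned}\rho^2\ge\sum_{i\ge2}w_i|x_i-y_i|^2&=|z-y|^2+\sum_{i\ge2}w_i\,|x_i-z-(y_i-y)|^2\\&\ge|z-y|^2+j^2h^2.\end{aligned}$$
A second use of Cauchy–Schwarz yields
$$|y|\le|z-y|+h\le\sqrt{1+1/j^2}\,\sqrt{|z-y|^2+j^2h^2}\le\rho\sqrt{1+1/j^2}.\qquad\square$$

**Corollary 3.2** *If $\mathcal S$ consists of $m=\Delta+2+j$ convex sets of dimension at most $\Delta$, with $j\ge1$, then*
$$r(\mathcal S)\le\sqrt{1+1/j^2}\;\max_{\ell\in\mathcal S}r(\mathcal S\setminus\{\ell\}).$$

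*Proof* Write $\mathcal S=\{\ell_1,\dots,\ell_m\}$, and let $\rho$ be any number exceeding the maximum. Choose $x_i$ at distance less than $\rho$ from every set other than $\ell_i$. Then every point of $\operatorname{conv}\{x_a:a\neq i\}$ is within $\rho$ of $\ell_i$. If the $x_i$ are affinely dependent, a Radon point is therefore within $\rho$ of all the sets. Otherwise Lemma 3.1, applied to each facet, puts the incenter within $\rho\sqrt{1+1/j^2}$ of all the sets. $\square$

*Proof of Theorem 1.1* While more than $\Delta+2+k$ sets remain, delete the one whose removal leaves the largest radius. By Corollary 3.2, the resulting family satisfies
$$r(\mathcal L)^2\le r(\mathcal L')^2\prod_{j>k}\Bigl(1+\frac1{j^2}\Bigr).$$
For $k\ge1$ the product is at most $\prod_{j>k}\frac{j^2}{(j-1)(j+1)}=1+\frac1k$. For $k=0$ it is therefore at most $2\cdot2$, which already gives the factor $2$ of [6]. Its exact value is $\sinh(\pi)/\pi$, by Euler's product formula. $\square$

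**Theorem 3.3** (Optimality) *For all $\Delta,k\ge0$, Theorem 1.1 fails if $\alpha_k$ is replaced by a number smaller than $\alpha_{k+1}$.*

*Proof* Let $s=k+2$, let $M$ be large, and let $e_1,\dots,e_M,b_1,\dots,b_\Delta$ be orthonormal. Let $\mathcal L$ consist of the simplices
$$\ell_i=\operatorname{conv}\{e_i,Mb_1,\dots,Mb_\Delta\}\quad(i\le M),\qquad \ell'_a=\operatorname{conv}\bigl(\{0\}\cup\{Mb_q:q\ne a\}\bigr)\quad(a\le\Delta).$$

Consider a subfamily of at most $\Delta+s$ sets. If it omits some $\ell'_a$, its members share the point $Mb_a$. Otherwise it contains at most $s$ of the $\ell_i$. The centroid of $s$ of the $e_i$ is at distance $\sqrt{1-1/s}$ from each of them and at distance $1/\sqrt s\le\sqrt{1-1/s}$ from $0$. So in both cases the radius is at most $\sqrt{1-1/s}=1/\alpha_{k+1}$.

Now suppose $f_{\mathcal L}(x)\le1$, as holds for $x=0$. The set $\ell'_a$ forces $\langle x,b_a\rangle\le1$. The point $y_i\in\ell_i$ nearest to $x$ thus has $\langle y_i,b_a\rangle\le2$ for all $a$, and hence $\langle y_i,e_i\rangle\ge1-2\Delta/M$. Since $\sum_{i\ge2}\langle x,e_i\rangle^2\le d(x,\ell_1)^2\le1$, some $i$ has $\langle x,e_i\rangle\le1/\sqrt{M-1}$. Therefore $r(\mathcal L)\ge1-2\Delta/M-1/\sqrt{M-1}$, which tends to $1$. $\square$

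## 4 $(1+\varepsilon)$-Core Set for Lines and Convex Sets of Dimension $\le\Delta$

The deletions of Sect. 3 shrink any subfamily to the required size. It is therefore enough to find a center and a core set of any size polynomial in $\Delta/\varepsilon$.

Fix $\ell_1\in\mathcal L$. For $\mathcal S\subseteq\mathcal L$ and $u\in\mathbb R^d$, let
$$g_{\mathcal S}(u)=\inf_{y\in\ell_1}f_{\mathcal S}(y+u)$$
be the best radius for a center on the translate $\ell_1+u$. This function is convex and $1$-Lipschitz in $u$, and monotone in $\mathcal S$. If $\ell_1\in\mathcal S$ and $f_{\mathcal S}(x)<\rho$, then $x\in\ell_1+u$ for some $u$ with $|u|<\rho$, and $g_{\mathcal S}(u)<\rho$. Consequently, whenever $\ell_1\in\mathcal S$ and $\eta>0$,
$$g_{\mathcal S}(0)\le2r(\mathcal S),\qquad \min_u\bigl(g_{\mathcal S}(u)+\eta|u|^2\bigr)\le r(\mathcal S)+\eta\,r(\mathcal S)^2.\tag{3}$$

The next lemma is the ordinary Helly theorem in $\ell_1+u$, made constructive. It is proved in Appendix A.

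**Lemma 4.1** *Given $u$ and $0<\delta\le1$, one can find $c\in\ell_1+u$, a number $\tau$, and a subfamily $\mathcal T$ of at most $\Delta+1$ sets with*
$$f_{\mathcal L}(c)\le\tau\le(1+\delta)\,g_{\mathcal T}(u)$$
*in time $O(n^{\Delta+1}d\operatorname{poly}(\Delta/\delta))$. For $\Delta=1$, expected time $O(nd)$ suffices.*

*Proof of Theorem 1.2* Apply Lemma 4.1 with $u=0$ and $\delta=1$. By (3), the number returned lies between $g_{\mathcal L}(0)$ and $4r(\mathcal L)$. If it is $0$, output the point returned and $\{\ell_1\}$. Otherwise rescale it to $1$, so that
$$1/4\le r(\mathcal L)\le g_{\mathcal L}(0)\le1.$$
Put $\eta=\varepsilon^2/200$ and $N=\lceil\eta^{-3}\rceil$.

*Step I: Find a center and a core set of polynomial size.* We build families $\{\ell_1\}=\mathcal S_0\subseteq\dots\subseteq\mathcal S_N=\mathcal S$. Let $G_t(u)=g_{\mathcal S_t}(u)+\eta|u|^2$ have minimizer $u_t$ and minimum $\phi_t\in[0,1]$. By strong convexity,
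$$G_t(u)\ge\phi_t+\eta|u-u_t|^2.\tag{4}$$
In round $t<N$, compute $v_t$ with $G_t(v_t)\le\phi_t+\eta^3$, so that $|v_t-u_t|\le\eta$. Apply Lemma 4.1 to $v_t$ with $\delta=\eta$, obtaining $c_t,\tau_t,\mathcal T_t$, and set $\mathcal S_{t+1}=\mathcal S_t\cup\mathcal T_t$. At the end, let $\tau$ be the least $\tau_t$ and $c$ the corresponding point.

Since $G_{t+1}\ge G_t$, (4) gives $\phi_{t+1}\ge\phi_t+\eta|u_{t+1}-u_t|^2$. Hence $|u_{t+1}-u_t|\le\eta$ for some $t<N$. For this $t$, the Lipschitz property and (3) give
$$g_{\mathcal T_t}(v_t)\le g_{\mathcal S_{t+1}}(u_{t+1})+2\eta\le\phi_{t+1}+2\eta\le r(\mathcal S)+3\eta.$$
Thus $f_{\mathcal L}(c)\le\tau\le(1+\eta)(r(\mathcal S)+3\eta)\le r(\mathcal S)+5\eta$.

*Step II: Reduce the size.* Apply the deletions in the proof of Theorem 1.1 to $\mathcal S$, with $k=\lceil1/(2\varepsilon)\rceil$. Compare radii using upper estimates with error at most $\eta/(2|\mathcal S|)$. There are fewer than $|\mathcal S|$ deletions, and each error is magnified by at most $\alpha_k\le2$. So the resulting family satisfies $r(\mathcal S)\le\alpha_kr(\mathcal L')+\eta$, and
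$$\tau\le\sqrt{1+2\varepsilon}\;r(\mathcal L')+6\eta.$$
Here $6\eta\le\varepsilon^2\tau/8$, because $\tau\ge r(\mathcal L)\ge1/4$. Also $\sqrt{1+2\varepsilon}\le(1+\varepsilon)(1-\varepsilon^2/8)$ for $\varepsilon\le1$. It follows that $f_{\mathcal L}(c)\le\tau\le(1+\varepsilon)r(\mathcal L')$.

The algorithm makes $N+1$ calls to Lemma 4.1 and solves $\operatorname{poly}(\Delta/\varepsilon)$ further convex programs, each on at most $1+N(\Delta+1)$ sets. Both time bounds follow. $\square$

## Appendix A: Lemma 4.1

Put $D=\Delta+1$ and $C_\ell(\tau)=\{x\in\ell_1+u:d(x,\ell)\le\tau\}$. These are convex subsets of one flat of dimension at most $\Delta$.

*General $\Delta$.* If $n\le D$, a single convex program suffices. Otherwise, for every $D$-element subfamily $\mathcal T$, convex programming gives a number $\tau_{\mathcal T}\le(1+\delta)g_{\mathcal T}(u)$ and a point of $\bigcap_{\ell\in\mathcal T}C_\ell(\tau_{\mathcal T})$. Return the largest of these numbers as $\tau$, together with its subfamily. We now know a common point of any $D$ of the sets $C_\ell(\tau)$, and need a common point $c$ of all of them.

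If $m>D$ and we know a common point of every $m-1$ out of $m$ sets, then these $m$ points are affinely dependent, and a Radon point lies in all $m$ sets. Working up through subfamilies, we can thus find a common point of any $m$ sets with at most $2^m$ Radon points. For $n\le2D$ this finishes the task, as $2^n=O(n^D)$.

For $n>2D$, pair up the sets, possibly leaving one over, and replace each pair by its intersection. Finding a common point of every $D$ of the new sets takes at most $4^Dn^D/D!\le11n^D$ Radon points. Now recurse. The number of sets falls geometrically, so the total is $O(n^D)$ Radon points, each found by solving a linear system.

*The case $\Delta=1$.* Along $\ell_1+u$, each function $d(\cdot,\ell)^2$ consists of at most three quadratic pieces, computable in time $O(d)$. So the infima defining $g_{\mathcal S}(u)$ are attained. After this preprocessing, any interval $C_\ell(\tau)$, and any value $g_{\mathcal T}(u)$ with $|\mathcal T|\le2$, can be computed exactly in constant time. Since pairwise intersecting intervals have a common point, every $\mathcal S$ contains such a $\mathcal T$ with $g_{\mathcal T}(u)=g_{\mathcal S}(u)$.

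Insert the sets in random order. For the current family $\mathcal S$, maintain $\tau=g_{\mathcal S}(u)$, a subfamily $\mathcal T$ as above, and the interval $I=\bigcap_{\ell\in\mathcal S}C_\ell(\tau)$. When the $i$th set $\ell$ arrives, replace $I$ by $I\cap C_\ell(\tau)$ if this is nonempty. Otherwise $\tau$ increases, every valid new $\mathcal T$ contains $\ell$, and we recompute everything in time $O(i)$.

Given the first $i$ sets but not their order, this second case has probability at most $2/i$. The insertions therefore take expected time $O(n)$. Return any $c\in I$. $\square$

## Appendix B: Strong Core Sets

In [6], a core set is called *strong* if its own optimal center is an approximate center of the whole family. For $\Delta\ge2$, no bound depending only on $\Delta$ and $\varepsilon$ holds for the size of strong core sets.

**Proposition B.1** *For all $m\ge2$ and $\alpha\ge1$ there is a finite family $\mathcal L$ of two-dimensional half-planes in $\mathbb R^{m+2}$ such that $f_{\mathcal L}(c)>\alpha\,r(\mathcal L')$ whenever $\mathcal L'\subseteq\mathcal L$, $0<|\mathcal L'|<m$, and $c$ minimizes $f_{\mathcal L'}$.*

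*Proof* Choose $b_1,\dots,b_m\in\mathbb R^2$ generically, so that the sums $b_J=\sum_{i\in J}b_i$ over nonempty sets $J$ have distinct directions $p_J=b_J/|b_J|$. Let $Q_i=\operatorname{conv}\{p_J:i\in J\}$. Then
$$\max_{p\in Q_i}\langle p_J,p\rangle<1\qquad(i\notin J).\tag{5}$$
For small $\eta>0$ define $F_i(p)=\bigl(p/\eta,\,(1-\eta\langle b_i,p\rangle)e_i\bigr)\in\mathbb R^2\times\mathbb R^m$. Write $Q_i$ as a finite intersection of closed half-planes, and call their images under $F_i$ the sets of *type* $i$. Let $\mathcal L$ consist of the sets of all types. For small $\eta$ they have no common point.

We use the following estimate. If $a_i=1+O(\eta)$, the smallest ball containing $s$ of the points $a_ie_i$ has radius $\sqrt{1-1/s}\;\bar a+O(\eta^2)$, where $\bar a$ is the mean of those $a_i$. Indeed, near a regular simplex this radius is the circumradius, which is smooth, symmetric and homogeneous of degree one in the $a_i$.

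Suppose that $\mathcal L'$ and $c=(p/\eta,z)$ violate the claim. Let $J$ be the set of types in $\mathcal L'$, and let $s=|J|<m$. For $i\in J$, every set of type $i$ contains $F_i(p_J)$. Hence $s\ge2$, since otherwise $r(\mathcal L')=0$ and $c$ would be common to all of $\mathcal L$. Moreover,
$$r(\mathcal L')\le\sqrt{1-1/s}\,\bigl(1-\eta|b_J|/s\bigr)+O(\eta^2).$$
In particular $f_{\mathcal L}(c)=O(1)$. So $p$ is within $O(\eta)$ of all the chosen half-planes, and thus of every $Q_i$.

The optimal ball of $\mathcal L'$ about $c$ contains, for each $i\in J$, a point $F_i(q_i)$ with $q_i=p+O(\eta)$. Projecting to $\mathbb R^m$ gives
$$r(\mathcal L')\ge\sqrt{1-1/s}\,\bigl(1-\eta\langle b_J,p\rangle/s\bigr)-O(\eta^2).$$
The two bounds imply $\langle p_J,p\rangle\ge1-O(\eta)$. For small $\eta$ and any $i\notin J$, this contradicts (5). $\square$

## References

1. Adiprasito, K., Bárány, I., Mustafa, N.H., Terpai, T.: Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete Comput. Geom.* **64**, 233–258 (2020)
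2. Bădoiu, M., Clarkson, K.L.: Optimal core-sets for balls. *Comput. Geom.* **40**, 14–22 (2008)
3. Bădoiu, M., Har-Peled, S., Indyk, P.: Approximate clustering via core-sets. In: Proc. 34th ACM Symposium on Theory of Computing, pp. 250–257 (2002)
4. Boyd, S., Vandenberghe, L.: Convex Optimization. Cambridge University Press, Cambridge (2004)
5. Brandenberg, R., König, S.: No dimension-independent core-sets for containment under homothetics. *Discrete Comput. Geom.* **49**, 3–21 (2013)
6. Gao, J., Langberg, M., Schulman, L.J.: Analysis of incomplete data and an intrinsic-dimension Helly theorem. *Discrete Comput. Geom.* **40**, 537–560 (2008)
7. Gao, J., Langberg, M., Schulman, L.J.: Clustering lines in high-dimensional space: classification of incomplete data. *ACM Trans. Algorithms* **7**(1) (2010)
8. Henk, M.: A generalization of Jung's theorem. *Geom. Dedicata* **42**, 235–240 (1992)
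9. Kerber, M., Sharathkumar, R.: Approximate Čech complexes in low and high dimensions. arXiv:1307.3272 (2013)
10. Lee, E., Schulman, L.J.: Clustering affine subspaces: hardness and algorithms. In: Proc. 24th ACM–SIAM Symposium on Discrete Algorithms (2013)
11. Radon, J.: Mengen konvexer Körper, die einen gemeinsamen Punkt enthalten. *Math. Ann.* **83**, 113–115 (1921)
12. Seidel, R.: Small-dimensional linear programming and convex hulls made easy. *Discrete Comput. Geom.* **6**, 423–434 (1991)
13. Teo, C.H., Vishwanathan, S.V.N., Smola, A., Le, Q.V.: Bundle methods for regularized risk minimization. *J. Mach. Learn. Res.* **11**, 311–365 (2010)
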